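# Embedding Intersection-Closed Classes into Extremal Intersection-Closed Classes: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to compress a concept class is to embed it in a better structured class of similar VC dimension. Rubinstein and Rubinstein (2022) state that every intersection-closed class of VC dimension $d$ embeds in an extremal intersection-closed class of VC dimension at most $11d$. We show that this is false, and that the true cost is polynomial in the number $n$ of coordinates. Dimension $e\sqrt{(d+1)n}$ always suffices, and the exponent $1/2$ is optimal: for each $\varepsilon>0$, there are classes of VC dimension bounded in terms of $\varepsilon$ alone that require dimension $n^{1/2-\varepsilon}$. The worst-case cost is $\sqrt{dn}\cdot n^{-o(1)}$ whenever $d\to\infty$. A polynomial lower bound holds already for $d=2$, the least possible value. The lower bounds persist if the origin of the larger class may be chosen freely.

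## 1 Introduction

The sample compression problem of Littlestone and Warmuth (1986) asks whether every class of VC dimension $d$ has a compression scheme of size $O(d)$. Schemes of size $d$ are known for structured classes. Extremal classes have labelled schemes (Moran and Warmuth, 2016), while maximum classes and extremal intersection-closed classes have unlabelled ones (Chalopin, Chepoi, Moran, and Warmuth, 2018). Subclasses inherit these schemes, so it matters how much the VC dimension must grow when a class is enlarged to a structured one.

The closest published lower bounds concern general classes. Rubinstein, Rubinstein, and Bartlett (2015) showed that embedding into a maximum class can double the dimension. Chase, Chornomaz, Hanneke, Moran, and Yehudayoff (2024) showed that embedding into an extremal class can increase it exponentially. Their obstruction is a large dual VC dimension. It does not apply to intersection-closed classes, whose dual VC dimension is at most $d+1$.

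For intersection-closed classes, Rubinstein and Rubinstein (2022, Theorem 4.4) propose an embedding into an extremal intersection-closed class of dimension at most $11d$. This bound has since been used, for instance in the proof of Theorem 1.7 of Blondal et al. (2026). Let $F(d,n)$ be the dimension actually needed, in the worst case over intersection-closed classes of VC dimension at most $d$ in the $n$-cube.

In this paper we determine $F(d,n)$ up to a small power of $n$ for all large $d$. For each $\varepsilon>0$ there are constants $d_\varepsilon$ and $c_\varepsilon>0$ such that
$$c_\varepsilon\, d\,(n/d)^{1/2-\varepsilon}\ \le\ F(d,n)\ \le\ e\sqrt{(d+1)n}\qquad (d_\varepsilon\le d\le n).$$
We also show that $F(1,n)=1$, whereas $F(2,n)=n^{\Omega(1)}$. So $11d$ cannot be replaced by any function of $d$, even if a further factor $n^{0.49}$ is allowed.

Section 3 locates the error in the earlier proof and repairs the algorithm, which gives the upper bound. Section 4 proves two lemmas used in both lower bounds. Sections 5 and 6 contain the constructions and are independent of each other. Section 7 treats all values of $d$ and all origins.

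## 2 Preliminaries

We identify the $n$-cube with the subsets of a set $X$ of $n$ *points*, and write $S-x$ for $S\setminus\{x\}$. A class $\mathcal C\subseteq 2^X$ *shatters* $I\subseteq X$ if every subset of $I$ has the form $C\cap I$ with $C\in\mathcal C$. The largest size of a shattered set is $\mathrm{VC}(\mathcal C)$.

A class is *intersection closed* if it contains the intersection of any two of its concepts. It is *shortest-path closed* if any two concepts are joined within the class by a shortest path of the cube. It is *extremal* if, for each shattered set $I$, it contains a subcube whose free coordinates are $I$.

Extremal classes are shortest-path closed (Bandelt, Chepoi, Dress, and Koolen, 2006). Conversely, a class that is both intersection closed and shortest-path closed is extremal (Rubinstein and Rubinstein, 2022, Theorem 4.1). That theorem is not affected by the error discussed below.

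**Definition 2.1.** A *completion* of $\mathcal C\subseteq2^X$ is an extremal intersection-closed class $\mathcal D$ with $\mathcal C\subseteq\mathcal D\subseteq2^X$. Let $\mathrm{ext}(\mathcal C)$ be the least VC dimension of a completion. Then $F(d,n)$ is the maximum of $\mathrm{ext}(\mathcal C)$ over intersection-closed classes on $n$ points with $\mathrm{VC}(\mathcal C)\le d$.

Let $\mathcal D$ be intersection closed with $X\in\mathcal D$. The *hull* $\langle S\rangle$ is the smallest concept containing $S$. A point $x\in S$ is *extreme* in $S$ if $x\notin\langle S-x\rangle$, and $S$ is *independent* if all its points are extreme. A *crown* of size $s$ in a family of sets consists of points $y_1,\dots,y_s$ and members $M_1,\dots,M_s$ such that $y_j\in M_i$ exactly when $i\ne j$. The next lemma is standard; compare Helmbold, Sloan, and Warmuth (1990) and Hanneke (2024).

**Lemma 2.2.** *Let $\mathcal D$ be generated by a family $\mathcal M$, meaning that it consists of $X$ and all intersections of members of $\mathcal M$. A set is shattered if and only if it is independent, and $\mathrm{VC}(\mathcal D)$ is the largest size of a crown in $\mathcal M$. Every set has at most $\mathrm{VC}(\mathcal D)$ extreme points.*

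*Proof.* A set $I$ is independent exactly when each $I-x$ is the trace on $I$ of a member of $\mathcal M$. Intersections of these traces give all proper subsets of $I$, and $X$ gives $I$ itself. Shattered sets are clearly independent. Finally, the extreme points of any set form an independent set. ∎

Besides the inequalities of Chernoff, Hoeffding and McDiarmid, we use two published results.

**Lemma 2.3** (Motzkin and Straus, 1965). *If a graph has independence number at most $k$ and nonnegative vertex weights $z_v$, then*
$$\sum_v z_v^2+2\sum_{\{u,v\}\text{ an edge}}z_uz_v\ \ge\ \frac1k\Big(\sum_v z_v\Big)^2 .$$

**Lemma 2.4** (Finner, 1992). *Let $G_1,\dots,G_p$ be events, each determined by a subset of a finite collection of independent random variables. If each variable lies in at most $a$ of these subsets, then $\Pr(\bigcap_iG_i)\le\prod_i\Pr(G_i)^{1/a}$.*

## 3 The shortest-path closure

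Algorithm 1 of Rubinstein and Rubinstein (2022) fixes an order on $X$. For each pair of concepts $C'\subset C$, it adds the path from $C$ to $C'$ that deletes the points of $C\setminus C'$ in increasing order. Their Lemma 4.5 asserts that the output is intersection closed. Its proof treats the deleted points as an initial segment of $C$, but they are only an initial segment of $C\setminus C'$.

**Example 3.1.** Apply the algorithm to the initial segments of $\{1,2,3,4\}$ in the usual order. Every output set is the union of an initial segment and an interval, either of which may be empty. The output contains $\{1,2,4\}$ and $\{2,3,4\}$, but not their intersection.

One can close the output under intersections. The resulting class is described directly in the next proof, and a random order controls its dimension. The estimate combines backwards analysis (Seidel, 1993) with the usual first-moment bound for increasing subsequences.

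**Theorem 3.2.** $F(d,n)\le e\sqrt{(d+1)n}$.

*Proof.* Add $X$ to $\mathcal C$. This raises the VC dimension to at most $d+1$. Take hulls in this class. Given an order on $X$, write $D_{<x}$ for the points of $D$ before $x$, and put
$$\mathcal D=\{D\subseteq X:\ x\notin\langle D_{<x}\rangle\text{ for every }x\notin D\}.$$
This class contains $\mathcal C$. It is intersection closed because hulls are monotone.

Suppose $D'\subsetneq D$ both lie in $\mathcal D$, and let $x$ be the first point of $D\setminus D'$. Then $D-x\in\mathcal D$: the condition at $x$ holds because $D_{<x}=D'_{<x}$, and the other conditions follow by monotonicity. So nested concepts are joined by shortest paths. Any two concepts are then joined by a shortest path through their intersection. Hence $\mathcal D$ is a completion.

If $\mathcal D$ shatters $S$, then $x\notin\langle S_{<x}\rangle$ for each $x\in S$. Choose the order uniformly at random, and reveal the order of $S$ from last to first. Each revealed point must be one of the at most $d+1$ extreme points of what remains. For $|S|=s$ this has probability at most $(d+1)^s/s!$. The expected number of shattered $s$-sets is therefore at most
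$$\binom ns\frac{(d+1)^s}{s!}<\Big(\frac{e^2(d+1)n}{s^2}\Big)^s .$$
For $s=\lceil e\sqrt{(d+1)n}\rceil$, some order gives no such set. ∎

**Remark 3.3.** We have $F(1,n)=1$. In an intersection-closed class of VC dimension one, the concepts inside any given concept form a chain. So the Hasse diagram is a rooted tree, and the differences along its edges are pairwise disjoint. Subdividing the edges into steps of one point gives a completion of dimension one.

## 4 Extremal intersection-closed classes

Throughout this section $\mathcal D$ is intersection closed, $X\in\mathcal D$, and $\mathrm{VC}(\mathcal D)\le k$. Hulls are taken in $\mathcal D$.

Fix an integer $1\le T\le n/2$. Given an order on $X$, cut off from its beginning $T$ consecutive *windows* $Z_1,\dots,Z_T$, each of size $\lfloor n/(2T)\rfloor\ge n/(4T)$. Let $X^\circ$ be their union. For $x\in X^\circ$, let $Z(x)$ be its window, and let $Y(x)$ be the set of all points of $X$ after that window.

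**Definition 4.1.** A set $M$ *captures* $x\in X^\circ$ if $x\in\langle M\cup Y(x)\rangle$. A point $x\in S\cap X^\circ$ is *exposed in $S$ over $M$* if
$$x\notin\big\langle M\cup((S\cap Z(x))-x)\cup Y(x)\big\rangle .$$

The next lemma is the only use of extremality in Sections 5 and 6.

**Lemma 4.2.** *Suppose $\mathcal D$ is extremal, and $M_1,\dots,M_N\in\mathcal D$ each have at most $n/2$ points. Then $X$ can be ordered so that, for every $x\in X^\circ$, at least $N/k$ of the $M_i$ fail to capture $x$.*

*Proof.* Choose the points one at a time. Let $U$ be the set of points not yet chosen, and suppose $|U|>n/2$. A shortest path in $\mathcal D$ from $X$ to $M_i$ deletes one point at each step. Let $x_i$ be the first point of $U$ that it deletes. The concept reached at that step contains $M_i\cup(U-x_i)$ and omits $x_i$. In particular $x_i$ is extreme in $U$.

By Lemma 2.2, some point $x$ equals $x_i$ for at least $N/k$ indices. Choose $x$ next. If $x$ ends up in a window, then $Y(x)\subseteq U-x$, so none of these $M_i$ captures $x$. Once $|U|\le n/2$, finish the order arbitrarily. ∎

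**Lemma 4.3.** *Fix any order. Let $S_1,\dots,S_\ell$ and $M_1,\dots,M_\ell$ be subsets of $X$ with $M_j\supseteq S_1\cup\dots\cup S_{j-1}$. There are at most $k(T+\ell)$ pairs $(j,x)$ such that $x$ is exposed in $S_j$ over $M_j$.*

*Proof.* Group these pairs by the value of $\tau-j$, where $x\in Z_\tau$. There are fewer than $T+\ell$ groups, and the points within a group are distinct. Take $(j,x)$ in a group. Any other point of the group has a smaller index and lies in $M_j$, or has the same index and lies in $S_j\cap Z(x)$, or has a larger index and lies in $Y(x)$. So the points of a group are independent, and there are at most $k$ of them. ∎

## 5 Classes of VC dimension two

**Theorem 5.1.** *Let $\gamma=10^{-11}$. For every sufficiently large $n=2^t$ there is an intersection-closed class $\mathcal C$ on $n$ points with $X\in\mathcal C$, $\mathrm{VC}(\mathcal C)\le2$ and $\mathrm{ext}(\mathcal C)>n^\gamma$.*

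Let $X$ and $A$ be two copies of $\{0,1\}^t$. The class will be generated by sets $M_a$, $a\in A$. Lemma 4.2 gives many pairs $(x,a)$ for which $M_a$ fails to capture $x$. We first show that many of these pairs are close in Hamming distance. There are so few close pairs that we can arrange almost all of them in chains, to which Lemma 4.3 applies, without creating a crown of size three.

The first step uses the exchange of coordinates by which Alon, Moitra, and Sudakov (2012) construct induced matchings. The second plants ordered structures along a system with no short cycles, in the manner of Nešetřil and Rödl (1978).

Let $\mu_\theta$ be the law of $(x,a)$, where $x$ is uniform and $a$ is obtained by flipping each bit of $x$ independently with probability $\theta$. An *induced matching* in $W\subseteq X\times A$ is a set of pairs $(x_i,a_i)\in W$ such that $(x_j,a_i)\notin W$ whenever $i\ne j$.

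**Lemma 5.2.** *Let $0<\theta\le1/2$, and let $\nu\le\lambda\mu_\theta$ be a measure of mass at most one. There is a measure $\nu'\le\lambda^2\mu_{\theta/2}$ of mass at most one such that*
$$\nu'(W)\ge\frac{\nu(W)^2}{4k}$$
*for every $W$ with no induced matching of size $k+1$.*

*Proof.* Choose a random subcube $O$ by leaving each coordinate free with probability $\theta$ and fixing the others uniformly. Given $O$, choose two independent uniform antipodal pairs $(x,a)$ and $(x',a')$ in $O$. Each has law $\mu_\theta$, while $(x',a)$ has law $\mu_{\theta/2}$. Write $\nu=f\mu_\theta$ and $\bar f=\mathbb E[f(x,a)\mid O]$, and define
$$\nu'(V)=\mathbb E\left[\frac{f(x,a)f(x',a')}{1+\bar f}\,\mathbf 1_V(x',a)\right].$$
Then $\nu'\le\lambda^2\mu_{\theta/2}$, and its mass is $\mathbb E[\bar f^2/(1+\bar f)]\le\mathbb E\bar f\le1$.

Fix $O$. Form a graph on the antipodal pairs of $O$ that lie in $W$, joining two distinct pairs $(x,a)$ and $(x',a')$ if $(x',a)$ or $(x,a')$ lies in $W$. Its independent sets are induced matchings. Put $z=\mathbb E[f(x,a)\mathbf 1_W(x,a)\mid O]$. Lemma 2.3 gives
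$$\mathbb E\big[f(x,a)f(x',a')\mathbf 1_W(x',a)\mid O\big]\ge\frac{z^2}{2k}.$$
By Cauchy–Schwarz, $\nu'(W)\ge(\mathbb Ez)^2/\big(2k\,\mathbb E(1+\bar f)\big)\ge\nu(W)^2/(4k)$. ∎

Set $m=2^{10}$, $\theta=1/(2m)$, and
$$k=\lfloor n^\gamma\rfloor,\qquad \eta=(2k)^{-2m},\qquad T=5k/\eta,\qquad\lambda=(4T)^m .$$
Since $18m^3\gamma<1$,
$$\lambda T/\eta^2=O(k^{3m^2})=o(n^{\theta/3}).\tag{1}$$

Let $Z\subseteq X$ have size $\lfloor n/(2T)\rfloor$. The uniform probability measure on $Z\times A$ is at most $4T\mu_{1/2}$. Ten applications of Lemma 5.2 give a measure $\nu_Z\le\lambda\mu_\theta$ of mass at most one, depending only on $Z$. Each application replaces $\nu(W)/(4k)$ by at least its square. Hence
$$\nu_Z(W)\ge\eta\tag{2}$$
whenever $W\subseteq Z\times A$ has density at least $1/k$ and has no induced matching of size $k+1$.

Let $H$ be the set of pairs $e=(x_e,a_e)$ at distance at most $t/m$. Then $|H|=n\Delta$, where the size $\Delta$ of a Hamming ball satisfies $n^{\Omega(1)}\le\Delta\le n^{0.012}$. We assign to each $e\in H$ a *slot*, consisting of a *ladder* in $[n]$ and a *step* in $[T]$.

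Form a graph $J$ on $X\sqcup A\sqcup H\sqcup[n]$ by joining each $e$ to $x_e$, to $a_e$ and to its ladder. Call a cycle *short* if it has length at most $24$ and passes through a ladder. A pair *survives* if it lies on no short cycle.

**Lemma 5.3.** *For large $n$, the slots can be assigned so that:*

1. *each ladder receives at most $2\Delta$ pairs;*
2. *whenever $\nu_Z(W)\ge\eta$ for some $Z$, the surviving pairs of $W\cap H$ occupy at least $\eta nT/2$ slots.*

*Proof.* Assign the slots uniformly and independently. The first property holds with high probability by Chernoff's inequality.

Removing the $r\le12$ ladders from a short cycle leaves $r$ disjoint paths, with $2r$ distinct ends in $H$. There are $O((n\Delta)^r\Delta^{24})$ choices for these paths. Their ends have matching ladders with probability $n^{-r}$. So the expected number of short cycles is $O(\Delta^{36})=o(\sqrt n)$. With high probability, all but $\sqrt n$ pairs survive.

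Every atom of $\nu_Z$ is at most $\lambda(1-\theta)^t/n\le\alpha:=\lambda n^{-1-\theta}$. By Chernoff's inequality, the mass of $\nu_Z$ outside $H$ is at most $\lambda n^{-\theta/3}$. So by (1), the mass outside the surviving pairs is at most $\lambda n^{-\theta/3}+\alpha\sqrt n\le\eta/4$.

For a slot $\sigma$, let $z_\sigma$ be the $\nu_Z$-mass of all pairs assigned to it. Put
$$\Phi_Z=\sum_\sigma\max\Big(z_\sigma-\frac1{nT},\,0\Big).$$
Each $z_\sigma$ has mean at most $1/(nT)$ and variance at most $\alpha/(nT)$. Thus $\mathbb E\Phi_Z\le\sqrt{\alpha nT}\le\eta/8$, by (1). Moving one pair $e$ changes $\Phi_Z$ by at most $\nu_Z(e)$. McDiarmid's inequality and (1) give
$$\Pr(\Phi_Z>\eta/4)\le\exp\big(-\eta^2/(32\alpha)\big)\le \exp(-n).$$
There are at most $2^n$ sets $Z$, so with high probability $\Phi_Z\le\eta/4$ for all of them. If the surviving pairs of $W$ occupy $b$ slots, then $3\eta/4\le b/(nT)+\eta/4$. ∎

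Fix such an assignment. Put $x\in M_a$ if there are surviving pairs $e,f$ on the same ladder such that $x_e=x$, $a_f=a$, and $e$ has a lower step than $f$. We call $e$ the *witness at $x$* and $f$ the *witness at $a$*. Then $|M_a|\le2\Delta^2\le n/2$. Let $\mathcal C$ be generated by the sets $M_a$.

**Lemma 5.4.** $\mathrm{VC}(\mathcal C)\le2$.

*Proof.* If $(x,a)$ is a surviving pair, then $x\notin M_a$. Otherwise this pair and the two witnesses would give a short cycle of length four or six.

Suppose $x_j\in M_{a_i}$ exactly when $i\neq j$, for $i,j\in[3]$. Choose witnesses for the six incidences. Each incidence gives a path of length four in $J$, and these paths join to form a closed walk of length $24$. Any edge traversed an odd number of times lies on a cycle within this walk. Since the witnesses survive, each pair must occur an even number of times among the twelve witnesses.

Suppose the two witnesses $e,e'$ at $x_1$ differ. Then $e$ must also be a witness at $a_e$, so $a_e\in\{a_1,a_2,a_3\}$. As $x_1\notin M_{a_e}$, we get $e=(x_1,a_1)$. The same holds for $e'$, a contradiction. The same argument applies at the other five vertices.

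So each vertex has a single witness, and all six witnesses share a ladder. Among the three points, let $x_j$ have the witness of lowest step. The witness at $a_j$ is higher than those at the other two points, and hence higher than that at $x_j$. So $x_j\in M_{a_j}$, a contradiction. Now apply Lemma 2.2. ∎

*Proof of Theorem 5.1.* Suppose $\mathcal D$ is a completion of $\mathcal C$ with dimension at most $k$. Order $X$ by applying Lemma 4.2 to the sets $M_a$. Let
$$W_\tau=\{(x,a): x\in Z_\tau,\ M_a\text{ does not capture }x\}.$$
This set has density at least $1/k$ in $Z_\tau\times A$. If the pairs $(x_i,a_i)$ form an induced matching in $W_\tau$, then $\langle M_{a_i}\cup Y(x_i)\rangle$ contains every $x_j$ except $x_i$. So the matching has size at most $k$, and (2) applies.

By Lemma 5.3, the surviving pairs of each $W_\tau$ occupy at least $\eta nT/2$ slots. Averaging over ladders, we find a ladder with at least $\eta T^2/2=5kT/2$ combinations $(j,\tau)$ for which its step $j$ holds a surviving pair of $W_\tau$. For each combination, choose one such pair $e$ and put $x_e$ in a set $S_j$.

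For this pair, $M_{a_e}$ contains $S_1\cup\dots\cup S_{j-1}$ and does not capture $x_e$. Also $S_j\cap Z_\tau=\{x_e\}$. So $x_e$ is exposed in $S_j$ over $S_1\cup\dots\cup S_{j-1}$. Lemma 4.3 allows at most $2kT$ such combinations, a contradiction. ∎

## 6 The square-root lower bound

**Theorem 6.1.** *For every $\varepsilon>0$ there is a constant $d_\varepsilon$ with the following property. For an infinite increasing sequence of values of $n$ with bounded consecutive ratios, there is an intersection-closed class $\mathcal C$ on $n$ points with $X\in\mathcal C$, $\mathrm{VC}(\mathcal C)\le d_\varepsilon$ and $\mathrm{ext}(\mathcal C)>n^{1/2-\varepsilon}$.*

### 6.1 High-level strategy

To contradict Lemma 4.2, we want small sets almost all of which capture one common point. Take $T$ a little larger than $k$, and arrange $\ell$ sets, called blocks, in a line. By Lemma 4.3, a subset $S$ of a typical block has at most about $k+kT/\ell$ points exposed over the preceding blocks. For $\ell\le T$, this is a small share of the block once the line holds somewhat more than $kT\approx k^2$ points. The requirement that a line fit inside $X$ gives the exponent $1/2$.

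A point of $S$ that is not exposed is captured as soon as the other points of $S$ in its window are. We choose $S$ to be a box in an error-correcting code, so that these other points lie in a few smaller blocks. We then recurse, until a typical point is alone in its window within its block. Between rounds we reduce the failure probability by covering each block with nearly independent smaller ones.

This gives a random set that captures some point with high probability. Finally, sparse sampling and random masks remove all large crowns.

### 6.2 Detailed construction

Fix an even integer $h\ge50$ with $23/h<\varepsilon$. Put $a=3h^3$, choose a prime $p\ge8ha$, and set $q=p^a$ and $P=q^{1/h}=p^{3h^2}$. Let $t$ be a large multiple of $h$, and put
$$w=P^t,\qquad Q=q^t=w^h,\qquad k=w^{h/2-23},\qquad T=w^{h/2}.$$
Note that $w\ge4^t$. All constants below may depend on $h$ and $p$, but not on $t$.

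**The domain.** A Hamming ball of radius $t/h$ in $[q]^t$ has at most $2^tq^{t/h}\le w^2$ words. A greedy choice therefore gives $Q/w^2$ words at pairwise distance at least $t/h$. Choose a prime $n$ with $Q/(2w^2)\le n\le Q/w^2$. Let $X=\mathbb F_n$, and let $\iota$ inject $X$ into this code. An *encoding* is a map $g=\iota\circ\varphi$, where $\varphi$ is an affine bijection of $\mathbb F_n$.

**The tree.** We build a rooted tree in which *cover nodes* and *key nodes* alternate. Each node carries a box $D=D_1\times\dots\times D_t\subseteq[q]^t$, with every $|D_i|$ a power of $p$. Distinct nodes may carry equal boxes. The root is a cover node with box $[q]^t$.

* At a cover node, identify $D_i$ with the polynomials over $\mathbb F_p$ of degree less than $\log_p|D_i|$. For each $\rho\in\mathbb F_p$, partition every $D_i$ by the value at $\rho$. The products of the parts partition $D$. Create one child for each $\rho$ and each such product. Two distinct elements of $D_i$ share a part for at most $a$ values of $\rho$.
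* A key node with $|D|\le w^{17}k$ is *terminal*. It has no children, and we put $D_i'=D_i$.
* At any other key node, choose $D'_i\subseteq D_i$ of size $\lfloor|D_i|/P\rfloor$. Create one child for each set $I$ of $t/h$ indices at which $D_i'$ is nonempty. Its box is obtained from $D$ by replacing $D_i$ with $D_i'$ for $i\in I$.

The last operation divides the volume by $P^{t/h}=Q^{1/h^2}$, so a branch has at most $h^2$ key nodes. Cover nodes have at most $p^{t+1}$ children, and key nodes have at most $2^t$. Hence there are at most $2(2^tp^{t+1})^{h^2}\le w$ key nodes.

From one key node to the next, the volume falls by a factor of at most $P^{t/h}p^t\le w$. So every key node $\beta$ has $|D|\ge w^{16}k$. Put
$$\ell_\beta=\big\lceil w^{16}kT/|D|\big\rceil\le T .$$

**Blocks.** Let $g$ be a uniformly random encoding. Let $A_1,\dots,A_t$ be independent uniformly random functions $[q]\to[q]$, and write $A(u)=(A_1(u_1),\dots,A_t(u_t))$. The *block* of a box $D$ is
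$$B(D)=g^{-1}(A(D))\subseteq X .$$
It has at most $|D|$ points, and its law is invariant under translations of $\mathbb F_n$. There are at most $n^2Q^q=n^{O(1)}$ choices of $(g,A)$. So the family $\mathcal B$ of all possible blocks of key nodes has size $n^{O(1)}$. It is closed under translation.

**Lines and keys.** Let $\Lambda$ be an integer to be fixed later. A *track* is a tuple $(\beta,B_0,v,\kappa)$, where $\beta$ is a key node, $B_0\in\mathcal B$, $v\in\mathbb F_n$ and $\kappa\in[\Lambda]$. Each track has a colouring $\chi:X\to[w]$, also to be fixed later.

A *line* is a track together with a colour $c\in[w]$. Its *mask* is $\chi^{-1}(c)$. A *key* $K$ is a line together with a position $j\in[\ell_\beta]$. The *span* of $K$ is
$$\bigcup_{i=1}^{j-1}(B_0+iv),$$
and its *content* $\bar K$ is the intersection of its span with the mask. Along a line, contents increase with the position.

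To *draw a key* at a node $\beta$ with box $D$, choose $v,\kappa,c,j$ uniformly and independently, and put $B_0=B(D)-jv$. Three facts follow.

* **(K1)** Over all the random choices, $j$ is uniform and independent of the line, by translation invariance.
* **(K2)** Given $g$ and $A$, a fixed point lies in the span with probability at most $(\ell_\beta-1)|D|/n\le w^{16}kT/n$.
* **(K3)** Given $g$ and $A$, a fixed line is drawn with probability at most $1/\Lambda$.

A *trial* chooses $g$ and $A$, and then draws $w^2$ keys independently at every key node. A *bunch* consists of the keys from $w$ independent trials, and its *set* is the union of their contents. A bunch has at most $w^4$ keys. So its set has size at most
$$w^4\cdot w^{16}kT=w^{h-3}\le n/2.\tag{3}$$

### 6.3 Capturing a point

A completion is chosen after the bunches have been sampled. We therefore need a short certificate of capture, over which we can take a union bound.

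A *rule* is a triple $(K,S,x)$ consisting of a key, a subset of $X$ and a point. Given a set $\mathcal R$ of rules, a collection of keys *derives* points by repeating the following step, starting with no points. If $(K,S,x)\in\mathcal R$, the key $K$ is in the collection, and all points of $S$ have been derived, then derive $x$. This notion does not involve the colourings.

Given the colourings, a class $\mathcal D$ and an order, call a rule *valid* if
$$x\in X^\circ,\qquad S\subseteq Z(x),\qquad x\in\langle\bar K\cup S\cup Y(x)\rangle .$$
By induction, every point that a bunch derives from valid rules is captured by its set.

**Lemma 6.2.** *There is a constant $C_0$, independent of $\Lambda$, such that the following holds for large $t$. Fix any colourings, any order on $X$, and any intersection-closed $\mathcal D$ with $X\in\mathcal D$ and $\mathrm{VC}(\mathcal D)\le k$. Then there are a set $\mathcal R$ of at most $\Lambda n^{C_0}$ valid rules and a point $x\in X^\circ$ such that a random bunch derives $x$ with probability at least $1-1/n$.*

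*Proof.* We first study one trial. Working up the tree, we define an *exceptional set* for each node. It depends on $g$, but on none of the other random choices. At a cover node, it is the union of the exceptional sets of the children.

Let $\beta$ be a key node with box $D$, and let $E'$ be the union of its children's exceptional sets. For $u\in D$, put
$$D(u)=\prod_i\big(D'_i\cup\{u_i\}\big),\qquad S(u)=\big(B(D(u))\cap X^\circ\big)\setminus E'.$$
Each side of $D(u)$ has at least $|D_i|/P$ elements, so $|D(u)|\ge|D|/w$. Call $u$ *bad* if $A(u)=g(x)$ for some $x\in S(u)$, and at least one of the following holds:

* **(a)** for some key $K$ drawn at $\beta$, the point $x$ lies in the mask of $K$ and is exposed in $S(u)$ over $\bar K$;
* **(b)** $\beta$ is terminal, and $S(u)$ contains another point of $Z(x)$.

The exceptional set of $\beta$ consists of $E'$ and all $x\in X^\circ$ such that, for some $u\in D$,
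$$\Pr\big(u\text{ is bad}\ \big|\ g,\ A(u)=g(x)\big)>1/w.\tag{4}$$

*Step 1: each $u$ is bad with probability at most $4w^{-6}$.* In this step $g$ is random. For a key $K$ at position $j$ with mask $R$, let $\xi(K)$ be the maximum, over $S\subseteq(B_0+jv)\cap R$, of the number of points exposed in $S$ over $\bar K$. By Lemma 4.3, the values of $\xi$ along a line sum to at most $k(T+\ell_\beta)$. So by (K1), a drawn key satisfies
$$\mathbb E\,\xi(K)\le k+kT/\ell_\beta\le2|D|/w^{16}.$$
Let $G$ be the set of all points of $S(u)$ that satisfy (a). A point of $R$ that is exposed in $S(u)$ is also exposed in $S(u)\cap R$. Summing over the $w^2$ keys gives $\mathbb E|G|\le2|D|/w^{14}$.

We now use the exchange argument behind the sampling lemma of Gärtner and Welzl (2001). Permute the values of each $A_i$ on $D_i'\cup\{u_i\}$. This preserves the law of $A$. It does not change $B(D)$, $S(u)$, the keys drawn at $\beta$, or $G$. Such permutations act transitively on $D(u)$.

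Call a word *frequent* if it equals $A(u')$ for more than $w^7$ elements $u'\in D(u)$. Averaging over $D(u)$ gives
$$\Pr\big(A(u)\in g(G)\text{ and }A(u)\text{ is not frequent}\big)\le\frac{w^7\,\mathbb E|G|}{|D(u)|}\le2w^{-6}.$$
The expected number of $u'\in D(u)$ with $A(u')=A(u)$ is at most $2^t\le w$. So $A(u)$ is frequent with probability at most $w^{-6}$.

For (b), fix $A$. Any two distinct words of $\iota(X)$ pull back under $g$ to a uniform pair of distinct points. These share a window with probability at most $1/T$. So (b) has probability at most $|D|/T\le w^{-6}$. This completes Step 1.

*Step 2: few points are exceptional.* Given $g$, each event $A(u)=g(x)$ has probability $1/Q$. By Step 1, for fixed $u$ the expected number of points satisfying (4) is at most $4Q/w^5$.

The probability in (4) depends on $u$ only through $\{i:u_i\in D_i'\}$, as one sees by permuting each $D_i$ while preserving $D_i'$. There are at most $2^t\le w$ such index sets and at most $w$ key nodes. Hence the exceptional set $E$ of the root satisfies
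$$\mathbb E|E|\le4Q/w^3\le8n/w.\tag{5}$$

*Step 3: the other points are derived.* Consider every choice of $g$, $A$, a key node $\beta$, an element $u$ of its box with $A(u)=g(x)$ for some $x\in S(u)$, and a key $K$ that can be drawn at $\beta$. Put the rule
$$\big(K,\ (S(u)\cap Z(x))-x,\ x\big)$$
in $\mathcal R$ if it is valid. This gives at most $\Lambda n^{C_0}$ rules, for a constant $C_0$.

Now fix $g$. Say that a node derives a point if the keys drawn at that node and its descendants do so. We prove two claims by induction up the tree. In each claim, $D$ is the box of the node, and "exceptional" refers to that node.

* **(i)** With probability at least $1-Q^{-3}$, a cover node derives every non-exceptional point of $B(D)\cap X^\circ$.
* **(ii)** Let $u\in D$, and let $x\in X^\circ$ be non-exceptional. Given $A(u)=g(x)$, a key node fails to derive $x$ with probability at most $2/w$.

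For (ii), condition on $A(u)=g(x)$, so that $x\in S(u)$. The probability that $u$ is bad is at most $1/w$. The probability that $x$ lies in none of the masks drawn at the node is $(1-1/w)^{w^2}\le e^{-w}$. The conditioning event has probability $1/Q$, so the conclusion of (i) fails at some child with conditional probability at most $2^tQ^{-2}$. These bounds sum to at most $2/w$.

Suppose none of these events occurs. Choose a drawn key whose mask contains $x$. Since (a) fails, its rule for $u$ is valid. It remains to derive each $y\in(S(u)\cap Z(x))-x$. At a terminal node there is no such $y$, since (b) fails.

At any other node, write $g(y)=A(u')$ with $u'\in D(u)$. The words $g(x)$ and $g(y)$ differ at $t/h$ or more indices. At each such index $u'_i\ne u_i$, and so $u_i'\in D_i'$. Thus $y$ lies in the block of a child. As $y\notin E'$, that child derives $y$. This proves (ii).

For (i), fix $u\in D$ and a non-exceptional $x\in X^\circ$, and condition on $A(u)=g(x)$. For each $\rho\in\mathbb F_p$, exactly one child created for $\rho$ has a box containing $u$. Let $G_\rho$ be the event that this child fails to derive $x$. By (ii), it has conditional probability at most $2/w$.

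The event $G_\rho$ is determined by the values of the $A_i$ on the sides of that child's box, and by the choices of $v,\kappa,c,j$ in its subtree. The values $A_i(u_i)$ are fixed by the conditioning. Each other value of $A_i$ is involved in at most $a$ of the events, and each choice of $v,\kappa,c,j$ in at most one. These variables are independent, so Lemma 2.4 gives
$$\Pr\Big(\bigcap_\rho G_\rho\ \Big|\ A(u)=g(x)\Big)\le(2/w)^{p/a}\le w^{-4h}=Q^{-4}.$$
Multiplying by $1/Q$ and summing over the at most $Q^2$ choices of $(u,x)$ proves (i).

*Step 4: choosing the point.* By (5) and $|X^\circ|\ge n/4$, some $x\in X^\circ$ lies in $E$ with probability at most $32/w\le1/2$. Given $g$, this point lies in the block of the root with probability $(1-(1-1/q)^q)^t\ge2^{-t}$. By (i), one trial derives $x$ with probability at least
$$\tfrac12\big(2^{-t}-Q^{-3}\big)\ge2^{-t-2}.$$
All $w\ge4^t$ trials of a bunch fail with probability at most $\exp(-2^{t-2})$. This is at most $1/n$ for large $t$. ∎

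### 6.4 Bounding the VC dimension

Choose an integer constant $C\ge C_0+4$, independent of $\Lambda$, such that there are at most $\Lambda n^C$ lines. Set
$$\Lambda=n^{6C},\qquad N=\Lambda n^C .$$
A bunch *uses* a line if it has a key on that line.

**Lemma 6.3.** *For large $t$ there is a list of $N$ bunches with the following properties.*

1. *For every set of at most $\Lambda n^{C_0}$ rules and every point $x$, the fraction of listed bunches that derive $x$ is within $1/n$ of the probability that a random bunch does.*
2. *For any two distinct lines, at most two listed bunches use both.*
3. *No point lies in the spans of more than $\sqrt w$ keys of one listed bunch.*

*Proof.* Sample $N$ bunches independently. We show that each property holds with high probability.

There are $2^nn^{O(1)}$ rules in all. So there are at most $\exp(\Lambda n^{C_0+1})$ choices of a rule set and a point. By Hoeffding's inequality, each choice violates the first property with probability at most $2\exp(-2N/n^2)\le2\exp(-2\Lambda n^{C_0+2})$.

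Given the choices of $(g,A)$ in its trials, the keys of a bunch are independent. By (K3), a bunch uses two given lines with probability at most $w^8/\Lambda^2\le n/\Lambda^2$. So the second property fails with probability at most
$$(\Lambda n^C)^2\,(Nn/\Lambda^2)^3=n^{3-C}.$$

By (K2) and (3), the conditional probabilities that a given point lies in the spans of the keys of a bunch sum to at most $1/2$. So it lies in $z$ or more spans with probability at most $1/z!$. For $z=\lceil\sqrt w\rceil$ this is $o(1/(Nn))$, which gives the third property. ∎

Fix such a list, and let $M_1,\dots,M_N$ be the sets of its bunches. These sets still depend on the colourings.

**Lemma 6.4.** *There is a constant $s$ such that, for large $t$, the colourings can be chosen so that $M_1,\dots,M_N$ contain no crown of size $s$.*

*Proof.* Choose an even constant $r$ with $w^{r/8}\ge2Nn$, and put $s=10r^2$. On every track, colour every point uniformly and independently.

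Fix $s$ listed bunches and $s$ points. Call $(y,L)$ a *candidate* if $y$ is one of these points and lies in the span of a key on the line $L$ from one of these bunches. There are at most $s^2\sqrt w$ candidates. A candidate is a *hit* if $y$ also lies in the mask of $L$.

Any $z$ distinct candidates are all hits with probability at most $w^{-z}$. Indeed, either they prescribe $z$ different independent colours, or two of their prescriptions conflict. So the probability of $rs/2$ or more hits is at most
$$(s^2/\sqrt w)^{rs/2}\le w^{-rs/8}\le(2Nn)^{-s}.$$
By a union bound, we may fix colourings for which every choice of $s$ bunches and $s$ points has fewer than $rs/2$ hits.

Suppose there is a crown of size $s$. At least half of its points belong to at most $r$ hits each. Restrict to $5r^2$ such points and their corresponding bunches, and renumber so that $y_j\in M_i$ exactly when $i\neq j$.

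The point $y_1$ lies in $5r^2-1$ of these sets, through at most $r$ lines. So some line $L$ is used by more than $4r$ of the bunches. Let $I$ index these bunches. Choose $j\in I$ whose bunch has a key at the largest position on $L$ occurring among them.

Since $y_j\notin M_j$, none of the keys on $L$ from these bunches has $y_j$ in its content. But $y_j\in M_i$ for at least $4r$ indices $i\in I$, through at most $r$ lines. So some line $L'\ne L$ is used by at least four bunches that also use $L$. This contradicts Lemma 6.3(2). ∎

*Proof of Theorem 6.1.* Fix the colourings from Lemma 6.4, and let $\mathcal C$ be generated by $M_1,\dots,M_N$. By Lemma 2.2, $\mathrm{VC}(\mathcal C)<s$, and $s$ depends only on $\varepsilon$.

Suppose $\mathcal D$ is a completion of dimension at most $k$. By (3) and Lemma 4.2, we can order $X$ so that every point of $X^\circ$ is left uncaptured by at least $N/k$ of the $M_i$. Take the rules and the point $x$ given by Lemma 6.2. By Lemma 6.3(1), all but at most $2N/n$ listed bunches derive $x$, and their sets capture it. Hence $k\ge n/2$, which is false.

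Therefore
$$\mathrm{ext}(\mathcal C)>k=Q^{1/2-23/h}\ge n^{1/2-\varepsilon}.$$
Increasing $t$ by $h$ increases $n$ by a bounded factor. ∎

## 7 Applications

We extend the two lower bounds to all values of $d$, and then to all origins.

**Lemma 7.1.** *Let $\mathcal C_i$ be intersection-closed classes on disjoint domains $X_i$, with $X_i\in\mathcal C_i$. Their Cartesian product $\mathcal C$ is intersection closed, and*
$$\mathrm{VC}(\mathcal C)=\sum_i\mathrm{VC}(\mathcal C_i),\qquad\mathrm{ext}(\mathcal C)\ge\sum_i\mathrm{ext}(\mathcal C_i).$$

*Proof.* Only the inequality needs an argument. Let $\mathcal D$ be a completion of $\mathcal C$, and put
$$\mathcal D_i=\{D\cap X_i: D\in\mathcal D,\ D\supseteq X\setminus X_i\}.$$
This class is intersection closed and shortest-path closed, so it is a completion of $\mathcal C_i$. Choose a largest independent set in each $\mathcal D_i$. Its independence is witnessed by concepts of $\mathcal D$ that contain all the other domains. So the union of these sets is independent in $\mathcal D$. ∎

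**Theorem 7.2.** *For $2\le d\le n$ we have $F(d,n)=\Omega\big(d\,(n/d)^\gamma\big)$. For each $0<\varepsilon<1/2$ there is $c_\varepsilon>0$ such that*
$$F(d,n)\ge c_\varepsilon\, d\,(n/d)^{1/2-\varepsilon}\qquad(d_\varepsilon\le d\le n).$$
*In particular, $F(d,n)=\sqrt{dn}\cdot n^{-o(1)}$ whenever $d\le n$ and $d\to\infty$.*

*Proof.* Let $(d_0,\delta)$ be $(2,\gamma)$ or $(d_\varepsilon,1/2-\varepsilon)$. By Lemma 7.1, we may pad a class with points that belong to every concept. So Theorems 5.1 and 6.1 give, for every $m\ge1$, an intersection-closed class on $m$ points that contains its domain, has VC dimension at most $d_0$, and has $\mathrm{ext}=\Omega(m^\delta)$. For bounded $m$, the class $\{\emptyset,X\}$ serves.

Take the product of $b=\lfloor d/d_0\rfloor$ copies with $m=\lfloor n/b\rfloor$, and pad to $n$ points. Since $b\ge d/(2d_0)$ and $m\ge n/(2d)$, Lemma 7.1 gives both lower bounds. The last statement follows with Theorem 3.2. ∎

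A class $\mathcal D$ is intersection closed *with origin* $O\subseteq X$ if $\{D\mathbin\triangle O:D\in\mathcal D\}$ is intersection closed. For an intersection-closed $\mathcal C$ containing $X$, let $\mathcal C^+$ be obtained by adding the empty set and all singletons. It is again intersection closed. By Lemma 2.2, its VC dimension is at most $\max(\mathrm{VC}(\mathcal C),2)$.

**Theorem 7.3.** *If $\mathcal D\supseteq\mathcal C^+$ is extremal and is intersection closed with some origin $O$, then $\mathrm{VC}(\mathcal D)\ge\mathrm{ext}(\mathcal C)/2$.*

*Proof.* The traces on $O$ of the sets $D\mathbin\triangle O$ include $O$ and every $O-x$. So $O$ is shattered, and $|O|\le\mathrm{VC}(\mathcal D)$. The projection of $\mathcal D$ to $X\setminus O$ is shortest-path closed, and is intersection closed in the usual sense. Its product with the full cube on $O$ is a completion of $\mathcal C$ of dimension at most $2\,\mathrm{VC}(\mathcal D)$. ∎

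**Remark 7.4.** Convex geometries are extremal and intersection closed (Bandelt et al., 2006). By Theorem 5.1 and the Sauer–Shelah–Perles Lemma, there is thus a closure system with $O(n^2)$ closed sets such that every convex geometry containing it, on the same $n$ points, has more than $2^{n^\gamma}$ convex sets.

**Remark 7.5.** Intersection-closed classes still have unlabelled compression schemes of size $d$. One keeps a minimal spanning subset of the positive examples (Helmbold, Sloan, and Warmuth, 1990). Our results rule out obtaining schemes of bounded size from completions of bounded dimension.

## 8 Conclusion

Rubinstein and Rubinstein (2022) proposed completing an intersection-closed class by adding ordered shortest paths. With a random order and a further closure under intersections, this gives VC dimension $O(\sqrt{dn})$. We have shown that for large $d$ no other method improves on this by more than a small power of $n$, and that a polynomial loss already occurs at $d=2$.

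We have not optimised $\gamma$, and the correct exponent for each fixed $d\ge2$ remains undetermined. Our lower bounds also require the larger class to be intersection closed with some origin. They do not address embeddings into other extremal classes.
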